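\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{method}{Method}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp complexity of the inexact steepest descent method for quasi-convex multicriteria optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
The inexact steepest descent method with Armijo's rule is known to converge to a critical Pareto point when the objectives are quasi-convex, the directions are scalarization compatible and some point dominates all the iterates. We show that the same hypotheses give an explicit rate that does not involve the dimension. For Lipschitz gradients, only $O(\eps^{-4/3})$ iterates fail to be $\eps$-critical, in place of the known $O(\eps^{-2})$. For $\nu$-H\"older gradients the exponent is $1/\nu+1/(2+\nu)$. We prove that these exponents are exact for every fixed number of objectives, and that the gain in the exponent is entirely lost without scalarization compatibility.

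\section{Introduction}

Full convergence of the steepest descent method with Armijo's rule was proved for convex functions by Burachik et al.~\cite{BGIS} and for quasi-convex functions by Kiwiel and Murty~\cite{KM}. Fliege and Svaiter~\cite{FS} introduced the multicriteria method, whose full convergence is due to Gra\~na Drummond and Svaiter~\cite{GS} in the convex case and to Bento, Ferreira and Oliveira~\cite{BFO} in the quasi-convex case with exact directions. Our starting point is the main theorem of Bento, Cruz Neto, Oliveira and Soubeyran \cite[Theorem 5.2]{BCOS}: for a continuously differentiable quasi-convex $F:\R^n\to\R^m$, the inexact method with scalarization compatible directions converges to a critical Pareto point, provided some point dominates all the iterates. Riemannian extensions were given by Ferreira et al.~\cite{FLP} and Wang et al.~\cite{WWL}. The latter also obtain linear convergence under an additional Kurdyka--\L ojasiewicz-like condition.

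The theorem of \cite{BCOS} gives no rate. Call $x$ \emph{$\eps$-critical} if the steepest descent direction at $x$ has norm less than $\eps$. Without any convexity, such a point is reached in $O(\eps^{-2})$ iterations when the gradients are Lipschitz (see \cite{FVV,FLP}), and in $O(\eps^{-1-1/\nu})$ iterations when they are $\nu$-H\"older (see Pinheiro and Grapiglia~\cite{PG}). For convex objectives, Miyazaki et al.~\cite{MIY} obtain $O(\eps^{-1/\nu})$ for a related proximal gradient method. For general quasi-convex objectives we know of no earlier dimension-free bound for steepest descent that improves on the nonconvex exponent, even when $m=1$.

In this paper we determine that exponent. Working in a Hilbert space, we prove the following.
\begin{itemize}
\item[i)] The iterates converge weakly to a critical Pareto point. Either this point is weak Pareto optimal, or the sequence has finite length (Theorem~\ref{th:conv}).
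\item[ii)] The \emph{total} number of iterates that are not $\eps$-critical obeys an explicit bound (Theorem~\ref{th:rate}). In $\R^n$ this needs no hypothesis beyond those of \cite{BCOS}. For $\nu$-H\"older gradients the bound is $O(\eps^{-1/\nu-1/(2+\nu)})$, which is $O(\eps^{-4/3})$ when $\nu=1$.
\item[iii)] This order is attained by the exact method. If inexact directions need not be scalarization compatible, then no exponent below $1+1/\nu$ is valid, however small the relative error (Theorem~\ref{th:lower}).
\end{itemize}
The main results are ii) and iii). Item i) uses standard tools and is a discrete counterpart of a result of Attouch and Goudou~\cite{AG}.

Section~\ref{s2} describes the problem and Section~\ref{s3} the method. Section~\ref{s4} contains the convergence theorem and the upper bounds. In Section~\ref{s5} we prove an interpolation result for smooth quasi-convex functions and deduce the lower bounds. Section~\ref{s6} says what remains open.

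\section{The Multicriteria Problem}\label{s2}

In this section we fix the notation and recall the one consequence of quasi-convexity on which the upper bounds rest.

Let $X$ be a real Hilbert space, with closed balls $B(y,\rho)$, and let $I:=\{1,\dots,m\}$. The symbols $\preceq$ and $\prec$ denote the componentwise inequalities $\le$ and $<$ in $\R^m$. We want to minimize a continuously differentiable map $F=(f_1,\dots,f_m):X\to\R^m$, and we write $JF(x)v:=(\ip{\nabla f_i(x)}{v})_{i\in I}$.

A point $x$ is \emph{weak Pareto optimal} if no $y$ satisfies $F(y)\prec F(x)$. It is a \emph{critical Pareto point} if no $v$ satisfies $JF(x)v\prec0$. The first property implies the second. The map $F$ is \emph{quasi-convex} if every $f_i$ has convex sublevel sets.

The next observation comes from the analysis of normalized subgradient methods; see Nesterov~\cite{N84} and Kiwiel~\cite{K}.

\begin{lemma}\label{l:ball}
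Let $f:X\to\R$ be differentiable and quasi-convex, and let $\rho\ge0$. If $f\le f(x)$ on $B(y,\rho)$, then $\ip{\nabla f(x)}{x-y}\ge\rho\|\nabla f(x)\|$.
\end{lemma}
\begin{proof}
For $y'\in B(y,\rho)$ we have $f\le f(x)$ on the segment $[x,y']$, so $\ip{\nabla f(x)}{y'-x}\le0$. Now maximize over $y'$.
\end{proof}

\section{The Inexact Steepest Descent Method}\label{s3}

In this section we state the method and collect its one-step estimates.

Let $v(x)$ and $\alpha(x)$ be the minimizer and the minimum value of
\[
v\longmapsto \max_{i\in I}\ip{\nabla f_i(x)}{v}+\tfrac12\|v\|^2 .
\]
This problem reduces to the span of the gradients, so the following finite-dimensional facts apply (see \cite{FS,GS}). The vector $-v(x)$ is the element of least norm in $\operatorname{conv}\{\nabla f_i(x):i\in I\}$, and $\alpha(x)=-\frac12\|v(x)\|^2$. The function $\|v(\cdot)\|$ is continuous and vanishes exactly at the critical Pareto points.

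\begin{method}\label{m}
Take $\beta\in(0,1)$, $\sigma\in[0,1)$ and $x^0\in X$. For $k=0,1,\dots$, stop if $x^k$ is a critical Pareto point. Otherwise choose $v^k$ such that
\begin{equation}\label{e:dir}
\max_{i\in I}\ip{\nabla f_i(x^k)}{v^k}+\tfrac12\|v^k\|^2\le(1-\sigma)\alpha(x^k),
\end{equation}
let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
\[
F(x^k+tv^k)\preceq F(x^k)+\beta t\,JF(x^k)v^k,
\]
and set $x^{k+1}:=x^k+t_kv^k$.
\end{method}

The step $t_k$ exists because $JF(x^k)v^k\prec0$. If the method stops at $x^k$, we put $x^l:=x^k$, $v^l:=0$ and $t_l:=1$ for $l\ge k$. The following hypothesis is the one used in \cite{GS,BCOS}. It always holds when $\sigma=0$.

\medskip\noindent{\bf Assumption 1} (scalarization compatibility). For every $k$ we have $v^k=-\sum_{i}w_i^k\nabla f_i(x^k)$, with $w_i^k\ge0$ and $\sum_iw_i^k=1$.

\begin{lemma}\label{l:step}
Under Assumption 1, for every $k$:
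\begin{itemize}
\item[i)] $\|v^k\|\ge\|v(x^k)\|$, and $\|\nabla f_i(x^k)\|\ge\|v(x^k)\|$ for all $i$;
\item[ii)] $f_i(x^k)-f_i(x^{k+1})\ge\frac\beta2t_k\|v^k\|^2$ for all $i$;
\item[iii)] if $t_k<1$, there are $i\in I$ and $\xi\in[x^k,x^k+2t_kv^k]$ with
\[
\|\nabla f_i(\xi)-\nabla f_i(x^k)\|>\tfrac{1-\beta}2\|v^k\|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Item i) is the least norm property. By \eqref{e:dir}, $\ip{\nabla f_i(x^k)}{v^k}\le-\frac12\|v^k\|^2$ for all $i$, which gives ii). If $t_k<1$, the step $2t_k$ was rejected. By the mean value theorem, $\ip{\nabla f_i(\xi)}{v^k}>\beta\ip{\nabla f_i(x^k)}{v^k}$ for some $i$ and some $\xi$ in the segment. Hence $\ip{\nabla f_i(\xi)-\nabla f_i(x^k)}{v^k}>\frac{1-\beta}2\|v^k\|^2$, and iii) follows.
\end{proof}

\section{Convergence Analysis}\label{s4}

Throughout this section we keep the hypotheses of \cite[Theorem 5.2]{BCOS}: $F$ is quasi-convex, Assumption 1 holds, and
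\[
U:=\{x\in X: F(x)\preceq F(x^k)\ \text{for all }k\}\neq\emptyset .
\]
Take any $z\in U$ and any $R>0$ such that
\begin{equation}\label{e:R}
\|x^0-z\|^2+\frac2\beta\min_{i\in I}\big(f_i(x^0)-f_i(z)\big)\le R^2 ,
\end{equation}
and write $a_{ik}(y):=\ip{\nabla f_i(x^k)}{x^k-y}$.

\subsection{Full Convergence}

The usual quasi-Fej\'er argument uses only the sign of $a_{ik}(z)$. We shall need the size of these terms, and we shall also use iterates as reference points.

\begin{lemma}\label{l:fejer}
All terms of the sums below are nonnegative, and:
\begin{itemize}
\item[i)] $\|x^0-z\|^2+\sum_kt_k\|v^k\|^2\le R^2$;
\item[ii)] $\{\|x^k-z\|\}$ converges and is bounded by $R$;
\item[iii)] $\sum_k\sum_it_kw_i^ka_{ik}(z)\le R^2/2$;
\item[iv)] $\sum_{k<j}\sum_it_kw_i^ka_{ik}(x^j)\le2R^2$ for every $j$.
\end{itemize}
\end{lemma}
\begin{proof}
The signs follow from Lemma~\ref{l:ball} with $\rho=0$. Summing Lemma~\ref{l:step}~ii) gives i). By Assumption 1, for every $y\in X$,
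\[
\|x^{k+1}-y\|^2+2\sum_it_kw_i^ka_{ik}(y)=\|x^k-y\|^2+t_k^2\|v^k\|^2 .
\]
Taking $y=z$ and using i) and $t_k\le1$, we get ii) and iii). Now take $y=x^j$, sum over $k<j$, and put $d:=\|x^0-z\|\le R$. Twice the sum in iv) is then at most $(d+R)^2+R^2-d^2\le4R^2$.
\end{proof}

\begin{theorem}\label{th:conv}
The sequence $\{x^k\}$ converges weakly to a critical Pareto point $\bar x\in U$. If $\bar x$ is not weak Pareto optimal, then $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{theorem}
\begin{proof}
The sublevel sets of $F$ are weakly closed and $\{F(x^k)\}$ is nonincreasing, so every weak accumulation point lies in $U$. Moreover, $\{\|x^k-z\|\}$ converges for every $z\in U$. By Opial's lemma \cite{O}, these two facts imply weak convergence to some $\bar x\in U$. If $\bar x$ is weak Pareto optimal, it is critical.

Otherwise $F(y)\prec F(\bar x)$ for some $y$, and so $B(y,\rho)\subset U$ for some $\rho>0$. By Lemma~\ref{l:ball},
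\[
\sum_iw_i^ka_{ik}(y)\ge\rho\sum_iw_i^k\|\nabla f_i(x^k)\|\ge\rho\|v^k\|.
\]
Lemma~\ref{l:fejer} iii), with $y$ in place of $z$, now gives $\sum_kt_k\|v^k\|<\infty$. In particular $x^k\to\bar x$ in norm. If $v(\bar x)\ne0$, then for large $k$ the norms $\|v^k\|$ are bounded away from zero, and hence $t_k<1$. Since $t_kv^k\to0$, Lemma~\ref{l:step} iii) contradicts the continuity of the gradients at $\bar x$.
\end{proof}

\subsection{Rate of Convergence}

\noindent{\bf Assumption 2.} There is a concave increasing bijection $\omega$ of $[0,\infty)$ such that $\|\nabla f_i(x)-\nabla f_i(y)\|\le\omega(\|x-y\|)$ for all $x,y\in B(z,3R)$ and $i\in I$.

\begin{remark}
When $X=\R^n$, Assumption 2 is automatic. Take the least concave majorant of the common modulus of continuity of the gradients on the compact ball, and add the identity function.
\end{remark}

Concavity gives $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$. For $\eps>0$ define
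\[
K(\eps):=\{k:\|v(x^k)\|\ge\eps\},\qquad
h(\eps):=\min\Big\{\eps,\ \tfrac12\,\omega^{-1}\big(\tfrac{1-\beta}2\eps\big)\Big\},
\]
and let $N(\eps)$ be the number of elements of $K(\eps)$.

As in the convex case \cite{N12}, we combine a distance estimate with the descent estimate. Here the link between them is that the decrease still to come puts a ball inside the current sublevel set. This ball is largest around points where the gradient is small. Since individual gradients need not be small at a critical Pareto point, each objective gets its own center.

\begin{theorem}\label{th:rate}
Under Assumption 2, for all $\eps>0$ and $r\in(0,R]$,
\[
h(\eps)N(\eps)\le\eps\sum_{k\in K(\eps)}t_k\le\frac{10}\beta\min\left\{m\Big(\frac{R^2}r+\frac{r\,\omega(r)}\eps\Big),\ \frac{R^2}r+\frac{r\,\omega(R)}\eps\right\}.
\]
\end{theorem}
\begin{proof}
Write $K:=K(\eps)$. For $k\in K$, the vector $v^k$ and all the $\nabla f_i(x^k)$ have norm at least $\eps$. The segment in Lemma~\ref{l:step} iii) ends at $2x^{k+1}-x^k$, so it lies in $B(z,3R)$. Thus, if $k\in K$ and $t_k<1$,
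\[
\tfrac{1-\beta}2\|v^k\|<\omega(2t_k\|v^k\|)\le\frac{\|v^k\|}\eps\,\omega(2t_k\eps).
\]
Hence $\eps t_k\ge h(\eps)$ for all $k\in K$. This proves the first inequality and, by Lemma~\ref{l:fejer} i), shows that $K$ is finite.

Give the pair $(i,k)\in I\times K$ the \emph{weight} $\eps t_kw_i^k$. We must bound the total weight. We use the following fact. Let $\Delta>0$, let $y$ be $z$ or an iterate $x^j$, and let $K'\subset K$, with all elements of $K'$ less than $j$ in the second case. Then
\begin{equation}\label{e:late}
\min_{i}\big(f_i(x^k)-f_i(y)\big)<\Delta\ \text{ for all }k\in K'
\quad\Longrightarrow\quad \eps\sum_{k\in K'}t_k\le\frac{2\Delta}{\beta\eps}.
\end{equation}
To see this, sum Lemma~\ref{l:step} ii) from the first element of $K'$ onwards (up to $j-1$ if $y=x^j$), for an $i$ that attains the minimum at that element.

\emph{Pairs with $\|\nabla f_i(x^k)\|\le\omega(r)$.} Fix $i$, and let $j$ be the last $k\in K$ with this property, if there is one. On $B(x^j,r)$ we have $\|\nabla f_i\|\le2\omega(r)$, and so $f_i\le f_i(x^j)+2r\omega(r)$. Therefore, if $k\in K$, $k<j$ and $f_i(x^k)-f_i(x^j)\ge2r\omega(r)$, Lemma~\ref{l:ball} gives $a_{ik}(x^j)\ge r\eps$. By Lemma~\ref{l:fejer} iv), these pairs weigh at most $2R^2/r$ in total. By \eqref{e:late}, the other pairs $(i,k)$ with $k<j$ weigh at most $4r\omega(r)/(\beta\eps)$. The pair $(i,j)$ weighs at most $t_j\|v^j\|\le R\le R^2/r$. Summing over $i$, the pairs of this kind weigh at most
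\begin{equation}\label{e:small}
m\Big(\frac{3R^2}r+\frac{4r\omega(r)}{\beta\eps}\Big).
\end{equation}

\emph{Pairs with $\|\nabla f_i(x^k)\|>\omega(r)$.} For any pair $(i,k)\in I\times K$, put $g:=\|\nabla f_i(x^k)\|$ and $\rho:=r\eps/g\le r$. On $B(z,R)$ we have $\|\nabla f_i\|\le g+2\omega(R)$. Thus Lemma~\ref{l:ball}, applied to $B(z,\rho)$, shows that
\begin{equation}\label{e:imp}
f_i(x^k)-f_i(z)\ge r\eps+\frac{2r\eps\,\omega(R)}g\quad\Longrightarrow\quad a_{ik}(z)\ge r\eps .
\end{equation}
By Lemma~\ref{l:fejer} iii), the pairs that satisfy the premise of \eqref{e:imp} weigh at most $R^2/(2r)$. If $g>\omega(r)$, then $g>r\omega(R)/R$, so the threshold in \eqref{e:imp} is at most $3R\eps$. By \eqref{e:late}, the remaining pairs of this kind weigh at most $6R/\beta$. Adding these two amounts to \eqref{e:small} gives the first bound in the minimum.

Finally, since $g\ge\eps$, the threshold in \eqref{e:imp} is at most $r\eps+2r\omega(R)$ for every pair. So the total weight is also at most
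\[
\frac{R^2}{2r}+\frac{2r}\beta+\frac{4r\omega(R)}{\beta\eps},
\]
which gives the second bound.
\end{proof}

\begin{corollary}\label{c:rate}
Under Assumption 2:
\begin{itemize}
\item[i)] $\sum_{k\in K(\eps)}t_k=o(\eps^{-3/2})$ as $\eps\to0$.
\item[ii)] Let $\omega(r)=Lr^\nu$ with $L\ge1$ and $\nu\in(0,1]$. If $0<\eps\le\min\{1,LR^\nu\}$ and $\kappa:=LR^\nu/\eps$, then
\[
N(\eps)\le\frac{40}\beta\Big(\frac2{1-\beta}\Big)^{1/\nu}\min\Big\{m\,\kappa^{\frac1\nu+\frac1{2+\nu}},\ \kappa^{\frac1\nu+\frac12}\Big\}.
\]
In particular, for Lipschitz gradients, $\min_{l\le k}\|v(x^l)\|=O(k^{-3/4})$.
\end{itemize}
\end{corollary}
\begin{proof}
For fixed $\lambda>0$, the choice $r=\lambda\sqrt\eps$ gives
\[
\limsup_{\eps\to0}\ \eps^{3/2}\sum_{k\in K(\eps)}t_k\le\frac{10mR^2}{\beta\lambda}.
\]
Letting $\lambda\to\infty$ proves i). In ii) we have $h(\eps)=\frac12(\frac{1-\beta}2)^{1/\nu}R\kappa^{-1/\nu}$. Take $r=R\kappa^{-1/(2+\nu)}$ in the first bound of the theorem and $r=R\kappa^{-1/2}$ in the second.
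\end{proof}

\begin{remark}
In $\R^n$, item i) holds under exactly the hypotheses of \cite{BCOS}. The summability of $\{t_k\|v^k\|^2\}$ proved there gives only $o(\eps^{-2})$.
\end{remark}

\section{Sharpness of the Rate}\label{s5}

In this section we show that Corollary~\ref{c:rate} ii) has the exact order for each $m$. Fix $\nu\in(0,1]$ and put $\theta:=1/(1+\nu)\in[\frac12,1)$.

\subsection{Quasi-convex Interpolation}

Worst-case convex functions are often built by interpolating first-order data through an optimization problem over a simplex; see \cite{D,THG}. The next result plays this role for quasi-convex functions.

\begin{proposition}\label{p:int}
For all $a,b>0$ there are $V,L_1\ge1$, depending only on $a,b,\nu$, with the following property. Let $M\ge1$ be an integer. Suppose that points $\xi_0,\dots,\xi_{2M}$ and unit vectors $u_0,\dots,u_{2M}$ of $\R^n$ satisfy
\begin{equation}\label{e:data}
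\ip{u_k}{\xi_j-\xi_k}\ge
\begin{cases}a(j-k)^\theta,& j>k,\\ -b(k-j)^\theta,& j<k.\end{cases}
\end{equation}
Then there is a quasi-convex $\varphi:\R^n\to\R$, whose gradient is $\nu$-H\"older with constant $L_1$, such that
\[
\varphi(\xi_j)=-Vj,\quad\nabla\varphi(\xi_j)=-u_j\quad(0\le j\le M),\qquad
\varphi(\xi_{2M})=\min\varphi=-\tfrac32VM .
\]
\end{proposition}

The sublevel sets of $\varphi$ will be intersections of half-spaces whose normals are convex combinations of the $u_k$. We first construct the function $H$ that positions these half-spaces. In this subsection the positive constants $c$, $C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $a,b,\nu$. They never depend on $M$ or $n$.

\medskip\noindent{\bf A norm on measures.} For a finitely supported real measure $\eta=\sum_t\eta_t\delta_t$ on $\R$ and $\im\zeta>0$, put
\[
\hat\eta(\lambda):=\sum_t\eta_te^{-\ii\lambda t},\qquad S_\eta(\zeta):=\sum_t\eta_t(\zeta-t)^\theta,
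\]
using principal powers. We have $|t|^\theta=c_\theta\int_0^\infty(1-\cos\lambda t)\lambda^{-1-\theta}d\lambda$ with $c_\theta>0$. Hence, as in Schoenberg~\cite{S},
\[
|\eta|_*^2:=-\sum_{s,t}|s-t|^\theta\eta_s\eta_t=c_\theta\int_0^\infty|\hat\eta(\lambda)|^2\lambda^{-1-\theta}d\lambda
\]
defines an inner product norm on the measures of total mass zero, and $|\delta_s-\delta_t|_*^2=2|s-t|^\theta$. Recall that
\begin{equation}\label{e:gamma}
\int_0^\infty\lambda^{r-1}e^{\ii\lambda\zeta}d\lambda=\Gamma(r)(-\ii\zeta)^{-r},\qquad r>0,\ \im\zeta>0 .
\end{equation}
Taking $r=1-\theta$ and using the Cauchy--Schwarz inequality, we get for $\eta$ of mass zero
\begin{equation}\label{e:S}
|S_\eta'(\zeta)|\lesssim\int_0^\infty|\hat\eta(\lambda)|\,\lambda^{-\theta}e^{-\lambda\im\zeta}d\lambda\lesssim|\eta|_*(\im\zeta)^{\theta/2-1}.
\end{equation}

\noindent{\bf A local scale.} Let $\mathcal P$ be the simplex of probability measures on $\{0,\dots,2M\}$. For $\mu$ in its affine hull and $s,t\in\R$, define
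\[
Q_t:=1+|\mu-\delta_t|_*^2,\qquad Z_t:=Q_t^{2/\theta}+(s-t)^2,\qquad Y(\mu,s):=\Big(\int_\R\frac{dt}{Z_t}\Big)^{-1}.
\]
We have $Q_t\le2Q_s+4|s-t|^\theta$, and the same with $s$ and $t$ exchanged. So $Z_t\asymp Q_s^{2/\theta}+(s-t)^2$, and therefore
\begin{equation}\label{e:Y}
Y\asymp Q_s^{1/\theta},\qquad Z_t\gtrsim Y^2,\qquad\text{and}\qquad Y\lesssim M+|s|\ \text{ if }\mu\in\mathcal P .
\end{equation}
Let dots denote derivatives along a line with direction $(\dot\mu,\dot s)$, where $\dot\mu$ has mass zero, and put
\[
q:=|\dot\mu|_*Y^{-\theta/2}+|\dot s|Y^{-1}.
\]
Since $|\dot Q_t|\le2Q_t^{1/2}|\dot\mu|_*$ and $\ddot Q_t=2|\dot\mu|_*^2$, we have
\[
|\dot Z_t|\lesssim Z_t^{1-\theta/4}|\dot\mu|_*+Z_t^{1/2}|\dot s|\lesssim qZ_t,\qquad
|\ddot Z_t|\lesssim Z_t^{1-\theta/2}|\dot\mu|_*^2+\dot s^2\lesssim q^2Z_t .
\]
Differentiation under the integral sign shows that $Y$ is of class $C^2$, with
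\begin{equation}\label{e:dY}
|\dot Y|\lesssim qY,\qquad|\ddot Y|\lesssim q^2Y .
\end{equation}

\noindent{\bf The function $H$.} Let $\Lambda\in\mathbb C$ be determined by $\re\Lambda=a/2$ and $\re(\Lambda e^{\ii\pi\theta})=-2b$. Write $u_\eta:=\sum_k\eta_ku_k$. For a parameter $\tau\in(0,1)$, put $y:=\tau^{4/\theta}Y$, $\zeta:=s+\ii y$ and
\[
H(\mu,s):=\re\big(\Lambda S_\mu(\zeta)\big)+\tau\sum_{k,l}|k-l|^\theta\mu_k\mu_l-\tau^2Y^\theta\|u_\mu\|^2 .
\]
Finally, let $[\dot\mu]^2:=|\dot\mu|_*^2+Y^\theta\|u_{\dot\mu}\|^2$.

\begin{lemma}\label{l:H}
One can fix $\tau$, depending only on $a,b,\nu$, so that on $\mathcal P\times\R$:
\begin{itemize}
\item[i)] $H_s\gtrsim Y^{\theta-1}$;
\item[ii)] $\ddot H\le-c[\dot\mu]^2$ whenever $\dot s=0$;
\item[iii)] $H_0:=H(\delta_j,j)$ and $V:=H_s(\delta_j,j)$ do not depend on $j$, and $V\ge1$;
\item[iv)] under \eqref{e:data}, the derivative of $H(\cdot,j)$ at $\delta_j$ in the direction $\delta_k-\delta_j$ is at most $\ip{u_k}{\xi_j-\xi_k}$;
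\item[v)] $|H_{\mu s}\dot\mu|\lesssim Y^{\theta/2-1}[\dot\mu]$ and $|H_{ss}|\lesssim Y^{\theta-2}$.
\end{itemize}
\end{lemma}
\begin{proof}
Until $\tau$ is fixed, the constants in this proof do not depend on it.

i) For $\im w>0$, the number $w^{\theta-1}/|w|^{\theta-1}$ lies on the short arc between $1$ and $-e^{\ii\pi\theta}$. It is thus a nonnegative combination of these two numbers, with coefficients of sum at least one. Hence
\[
\re(\Lambda w^{\theta-1})\ge\min\{a/2,2b\}\,|w|^{\theta-1}.
\]
By \eqref{e:dY}, $\partial_s\zeta=1+O(\tau)$. So, for small $\tau$,
\begin{equation}\label{e:Hs}
H_s\ge cA-C\tau^2Y^{\theta-1},\qquad A:=\sum_k\mu_k|\zeta-k|^{\theta-1}.
\end{equation}
Let $\zeta_1:=s+\ii BY$ with $B\ge1$, so that $|\zeta-k|\le|\zeta_1-k|$. By \eqref{e:Y}, $|\mu-\delta_s|_*\lesssim Y^{\theta/2}$. Applying \eqref{e:S} to $\mu-\delta_s$, we obtain
\[
A\ge|S_\mu'(\zeta_1)|\ge\theta(BY)^{\theta-1}-CY^{\theta/2}(BY)^{\theta/2-1}.
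\]
A large constant $B$ gives $A\gtrsim Y^{\theta-1}$, and i) follows for small $\tau$.

ii) Along any line,
\begin{align}
\big(S_\mu(\zeta)\big)^{\cdot\cdot}&=2S'_{\dot\mu}(\zeta)\dot\zeta+S''_\mu(\zeta)\dot\zeta^2+S'_\mu(\zeta)\ddot\zeta,\label{e:d1}\\
\big(Y^\theta\|u_\mu\|^2\big)^{\cdot\cdot}&=2Y^\theta\|u_{\dot\mu}\|^2+O\big(qY^\theta\|u_{\dot\mu}\|+q^2Y^\theta\big).\label{e:d2}
\end{align}
Also $|S_\mu'(\zeta)|\le y^{\theta-1}$ and $|S_\mu''(\zeta)|\le y^{\theta-2}$. Let $\dot s=0$. Then $|\dot\zeta|\lesssim qy$, $|\ddot\zeta|\lesssim q^2y$ and $q^2Y^\theta=|\dot\mu|_*^2$. By \eqref{e:S}, the expression \eqref{e:d1} is
\[
O\big(|\dot\mu|_*\,qy^{\theta/2}+q^2y^\theta\big)=O\big(\tau^2|\dot\mu|_*^2\big).
\]
The expression \eqref{e:d2} is at least $Y^\theta\|u_{\dot\mu}\|^2-C|\dot\mu|_*^2$. The middle term of $H$ has second derivative $-2\tau|\dot\mu|_*^2$. Thus, for small $\tau$,
\[
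\ddot H\le-(2\tau-C\tau^2)|\dot\mu|_*^2-\tau^2Y^\theta\|u_{\dot\mu}\|^2\le-\tau^2[\dot\mu]^2 .
\]

iii) The function $Y(\delta_j,j+\cdot)$ does not depend on $j$. Since $\|u_j\|=1$, neither does $H(\delta_j,j+\cdot)$. At $(\delta_j,j)$ we have $Y\asymp1$ and $A=y^{\theta-1}$. So \eqref{e:Hs} shows that $V\to\infty$ as $\tau\to0$.

iv) Let $k\ne j$, $\dot\mu=\delta_k-\delta_j$ and $\dot s=0$. At $(\delta_j,j)$ we have $q\lesssim|j-k|^{\theta/2}$ and
\[
\dot H=\re\big(\Lambda(j-k+\ii y)^\theta\big)+2\tau|j-k|^\theta+O\big((y^\theta+\tau^2)(1+q)\big).
\]
Up to an error $O(y)$, the first term equals $\frac a2(j-k)^\theta$ if $j>k$, and $-2b(k-j)^\theta$ if $j<k$. All the other contributions are $O(\tau|j-k|^\theta)$. So iv) follows from \eqref{e:data} for small $\tau$.

v) Now fix $\tau$ so that i)--iv) hold. Then $y\asymp Y$, and in every direction $|\dot\zeta|\lesssim qY$ and $|\ddot\zeta|\lesssim q^2Y$. From \eqref{e:S}, \eqref{e:d1} and \eqref{e:d2},
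\[
|\ddot H|\lesssim Y^\theta\big(q^2+\|u_{\dot\mu}\|^2\big)\lesssim[\dot\mu]^2+Y^{\theta-2}\dot s^2 .
\]
Polarization of this inequality between quadratic forms gives v).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:int}]
\emph{Construction.} Define
\[
G(\mu,s,x):=H(\mu,s)-H_0-\sum_k\mu_k\ip{u_k}{x-\xi_k},\qquad\Phi(s,x):=\max_{\mu\in\mathcal P}G(\mu,s,x).
\]
By Lemma~\ref{l:H} ii), $G$ is strongly concave in $\mu$, so the maximizer is unique. If $\mu$ and $\mu'$ are the maximizers for $(s,x)$ and $(s',x')$, adding their optimality conditions gives
\begin{equation}\label{e:vi}
\big(G_\mu(\mu',s',x')-G_\mu(\mu,s,x)\big)(\mu'-\mu)\ge0 .
\end{equation}
Together with strong concavity, this shows that the maximizer is locally Lipschitz in $(s,x)$. By Danskin's theorem, $\Phi$ is of class $C^1$, with $\Phi_s=H_s$ and $\nabla_x\Phi=-u_\mu$ evaluated at the maximizer.

By Lemma~\ref{l:H} i) and \eqref{e:Y}, $\Phi_s\gtrsim(M+|s|)^{\theta-1}$. So $\Phi(\cdot,x)$ is an increasing bijection of $\R$. Its zero $s(x)$ is a $C^1$ function of $x$, and
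\[
\nabla s=u_\mu/H_s,\qquad\|\nabla s\|\lesssim Y^{1-\theta}.
\]
Since $\Phi$ is convex in $x$, the sets $\{x:s(x)\ge t\}=\{x:\Phi(t,x)\le0\}$ are convex. Hence the function
\[
\varphi(x):=-V\chi(s(x)),\qquad\chi(s):=\int_0^s\min\{1,(2-t/M)_+\}\,dt,
\]
is quasi-convex, because $\chi$ is nondecreasing.

\emph{Interpolation.} By Lemma~\ref{l:H} iv) and concavity, $\delta_j$ maximizes $G(\cdot,j,\xi_j)$, with value $0$. Thus $s(\xi_j)=j$ and $\nabla s(\xi_j)=u_j/V$. Now $\chi(s)=s$ for $s\le M$, and $\chi(2M)=\max\chi=3M/2$. This gives the stated values and gradients.

\emph{H\"older estimate.} Let $x$ move along a line with unit velocity $\dot x$. Then $s=s(x)$, the maximizer $\mu$, the scale $Y$ and $\nabla\varphi$ are locally Lipschitz along the line. Dots now denote their derivatives, which exist almost everywhere. Dividing \eqref{e:vi} by the squared increment and passing to the limit, we get
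\[
H_{\mu\mu}(\dot\mu,\dot\mu)+\dot s\,H_{\mu s}\dot\mu-\ip{u_{\dot\mu}}{\dot x}\ge0 .
\]
Here $|\dot s|\lesssim Y^{1-\theta}$ and $\|u_{\dot\mu}\|\le Y^{-\theta/2}[\dot\mu]$. Items ii) and v) of Lemma~\ref{l:H} therefore give $[\dot\mu]\lesssim Y^{-\theta/2}$. Consequently
\[
\|u_{\dot\mu}\|\lesssim Y^{-\theta},\qquad q\lesssim Y^{-\theta},\qquad|(H_s)^{\cdot}|\lesssim Y^{-1},
\]
and so
\[
\|(\nabla s)^{\cdot}\|\le\frac{\|u_{\dot\mu}\|}{H_s}+\frac{|(H_s)^{\cdot}|}{H_s^2}\lesssim Y^{1-2\theta}.
\]
The derivative of $\chi'(s)$ contributes $O(Y^{2-2\theta}/M)$ to $(\nabla\varphi)^{\cdot}$. It does so only when $M\le s\le2M$, and there $Y\lesssim M$. Put $E:=Y^\theta$. Using $\nu=(1-\theta)/\theta$ and \eqref{e:dY}, we conclude that
\[
\|\nabla\varphi\|\lesssim E^\nu,\qquad\|(\nabla\varphi)^{\cdot}\|\lesssim E^{\nu-1},\qquad|\dot E|\lesssim1 .
\]
Consider a segment of length $\ell$. If $E\ge\ell$ on all of it, the second estimate shows that $\nabla\varphi$ varies by $O(\ell^\nu)$ along it. Otherwise the third estimate gives $E\lesssim\ell$ on the whole segment, and the first gives the same conclusion.
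\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{th:lower}
Let $\beta\in(0,1)$, $\nu\in(0,1]$ and $m\ge1$. Suppose that either
\begin{itemize}
\item[i)] $\sigma=0$ and $p=\frac1\nu+\frac1{2+\nu}$, or
\item[ii)] $\sigma\in(0,1)$ and $\frac1\nu+\frac1{2+\nu}<p<\frac1\nu+1$.
\end{itemize}
There are $c>0$ and $L_1\ge1$, depending only on $\nu,\sigma,p$, such that the following holds for every $L\ge L_1$, every $R>0$ and all sufficiently small $\eps>0$. There exist $n$, a quasi-convex $F:\R^n\to\R^m$ whose gradients are $\nu$-H\"older with constant $L$, a sequence generated by Method~\ref{m}, and $z\in U$ satisfying \eqref{e:R}, such that
\[
\|v(x^k)\|=\eps\qquad\text{for all }k\le c\,(LR^\nu/\eps)^p .
\]
\end{theorem}
\begin{proof}
Implied constants now depend only on $\nu,\sigma,p$. Define $\gamma$ by $\nu p=2/(1+2\gamma)$. Then $\theta-\frac12<\gamma\le\frac\theta2$, with equality on the right in case i). In particular $0<\gamma<\frac12$ and $\theta-\gamma<\frac12$.

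\emph{The data.} Regard $L^2((0,\infty);\mathbb C)$ as a real Hilbert space. For $k\ge0$, let $\psi_k$ and $\tilde\psi_k$ be the unit vectors obtained by normalizing
\[
\lambda^{\gamma-\theta}e^{(\ii k-1/2)\lambda}\qquad\text{and}\qquad\lambda^{-\gamma}e^{(\ii k-1/2)\lambda}.
\]
By \eqref{e:gamma}, $\ip{\psi_k}{\tilde\psi_l}$ is a fixed positive multiple of $\re\big[(1-\ii(k-l))^{\theta-1}\big]$, and this power has argument in $(-\frac\pi4,\frac\pi4)$. Applying \eqref{e:gamma} to $\ip{\tilde\psi_k}{\tilde\psi_l}$ as well, we get
\begin{equation}\label{e:cor}
\ip{\psi_k}{\tilde\psi_l}\asymp(1+|k-l|)^{\theta-1},\qquad|\ip{\tilde\psi_k}{\tilde\psi_l}|\lesssim(1+|k-l|)^{2\gamma-1}.
\end{equation}
Adjoin orthonormal vectors $e_k$, orthogonal to $L^2$. Let $\rho:=1/4$ in case i) and $\rho:=\sigma/4$ in case ii). Define the unit vectors
\[
g_k^\pm:=\pm\sqrt{1-\rho}\,e_k+\sqrt\rho\,\psi_k,\qquad d_k:=\sqrt{1-\rho}\,e_k+\sqrt\rho\,\tilde\psi_k,
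\]
and put $D_k:=\sum_{l<k}d_l$. In case i), $\psi_k=\tilde\psi_k$. So in both cases
\begin{equation}\label{e:D}
\|d_k-g_k^+\|^2\le\sigma,\qquad\|D_k\|^2\lesssim k^{1+2\gamma}.
\end{equation}
By \eqref{e:cor}, $|\ip{g_k^\pm}{d_l}|\asymp(1+|k-l|)^{\theta-1}$. All these inner products are positive, except that $\ip{g_k^-}{d_k}\le-\frac12$. Set
\[
(\xi_{2k},u_{2k}):=(D_k+2d_k,\ g_k^-),\qquad(\xi_{2k+1},u_{2k+1}):=(D_k,\ g_k^+).
\]
The odd points will be the iterates. The even points will force the rejection of longer steps.

We check \eqref{e:data}. Take distinct indices $k'\in\{2k,2k+1\}$ and $j'\in\{2j,2j+1\}$, and note that $|j'-k'|\asymp1+|j-k|$. The vector $\xi_{j'}-\xi_{k'}$ is a combination of the $d_l$ with $l$ between $k$ and $j$, with coefficients of modulus at most $2$. Hence $|\ip{u_{k'}}{\xi_{j'}-\xi_{k'}}|\lesssim(1+|j-k|)^\theta$. Suppose now that $j'>k'$. The coefficient of $d_k$ is negative for even $k'$ and positive for odd $k'$, and the other coefficients are nonnegative. So every term has a nonnegative inner product with $u_{k'}$. The coefficients with $k\le l\le\max\{k,j-1\}$ have modulus at least $1$, whence $\ip{u_{k'}}{\xi_{j'}-\xi_{k'}}\gtrsim(1+j-k)^\theta$. Thus \eqref{e:data} holds, with $a$ and $b$ depending only on $\nu,\sigma,p$.

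For an integer $J\ge1$, apply Proposition~\ref{p:int} with $M=2J$ in the span of the $g_k^\pm$ and $d_k$, $k\le2J$, which we identify with $\R^n$. We obtain $\varphi$, with $V$ and $L_1$ independent of $J$.

\emph{The iterates.} Let $L\ge L_1$ and $\eps\le1$, so that $h_0:=(L_1\eps/L)^{1/\nu}\le\eps$. Choose $h\in[h_0,2h_0)$ with $h/\eps\in\{1,\frac12,\frac14,\dots\}$, and put
\[
f(x):=\eps h\,\varphi(x/h),\qquad F:=(f,\dots,f),\qquad x^0:=0 .
\]
The gradient of $f$ is $\nu$-H\"older with constant $L_1\eps h^{-\nu}\le L$. For this $F$, condition \eqref{e:dir} reads $\|v^k+\nabla f(x^k)\|^2\le\sigma\|\nabla f(x^k)\|^2$.

Suppose that $x^k=hD_k$ with $k\le J-2$. Then $\nabla f(x^k)=-\eps g_k^+$, so $v^k:=\eps d_k$ is admissible by \eqref{e:D}. Since $\varphi(D_k+2d_k)=\varphi(D_k)+V$, quasi-convexity gives $\varphi(D_k+Td_k)>\varphi(D_k)$ for all $T\ge2$. So every trial step larger than $h/\eps$ is rejected. The step $h/\eps$ decreases $f$ by $2V\eps h$, while Armijo's rule asks for at most $\beta\eps h$. It is therefore accepted, and $x^{k+1}=hD_{k+1}$. By induction, $\|v(x^k)\|=\eps$ for all $k\le J-1$. From $x^{J-1}$ on, continue with exact directions.

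\emph{The choice of $J$.} The point $z:=h\xi_{4J}$ minimizes $f$, so $z\in U$. Moreover,
\[
\|x^0-z\|^2\lesssim h^2J^{1+2\gamma},\qquad f(x^0)-f(z)\lesssim\eps hJ\lesssim Lh^{1+\nu}J .
\]
Take $J:=\lfloor c_1(R/h)^{\nu p}\rfloor$, with the constant $c_1>0$ so small that $\|x^0-z\|^2\le R^2/2$. Since $\nu p<1+\nu$, we have $f(x^0)-f(z)\to0$ as $\eps\to0$. Hence, for small $\eps$, \eqref{e:R} holds and $J-1\asymp(LR^\nu/\eps)^p$.
\end{proof}

\begin{remark}
Exact directions satisfy Assumption 1 and are admissible for every $\sigma$. So case i) and Corollary~\ref{c:rate} show that, for fixed $m,\beta,\sigma,\nu$, for $L\ge L_1$ and for small $\eps$, the worst value of $N(\eps)$ under Assumption 1 has exact order
\[
(LR^\nu/\eps)^{\frac1\nu+\frac1{2+\nu}}.
\]
Case ii) shows that, for any $\sigma>0$, no dimension-free bound with an exponent below the nonconvex value $1+1/\nu$ survives the removal of Assumption 1.
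\end{remark}

\section{Final Remarks}\label{s6}

The hypotheses that give full convergence in \cite{BCOS} also give a dimension-free rate. For Lipschitz gradients its exact exponent is $4/3$, strictly between the convex value $1$ and the nonconvex value $2$.

The lower bounds concern Method~\ref{m} only, and they use a dimension that grows as $\eps\to0$. They do not exclude better exponents with constants that depend on the dimension. We also do not claim that the factor $m$ in Corollary~\ref{c:rate} is optimal. For Lipschitz gradients, our results place the best exponent that is uniform in $m$ between $4/3$ and $3/2$, and we leave its value open.

\end{document}
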